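# On the Number of Heading Revisions Needed to Insert Points into a Dubins Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated insertion of points, at prescribed positions, into a Dubins path. A three-point solver inserts a point while keeping all other headings fixed. We ask how many of those headings must be revised to keep the path free of loops. Suppose that consecutive points are always at most one turning radius apart, and can always be visited without loops at a radius larger by a factor $1+\eta$, where $0<\eta\le 1/2$. For $n$ points, we prove that the optimal amortized number of revisions per point is $\Theta(\min\{n,\log(1/\eta)\})$. The algorithm is deterministic and does not know $\eta$, and the lower bound allows randomization. For arbitrary points, $O(\log n\log(1/\eta))$ amortized revisions keep the length within a factor $O(\log n)$ of the optimum for the larger radius. Against the optimum for the same radius, every finite factor requires $\Omega(n)$ amortized revisions.

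## I. Introduction

A Dubins vehicle [1] moves forward at unit speed with a bounded turning rate, and is a standard model of a fixed-wing aircraft. With the minimum turning radius scaled to one, its position $(x,y)$ and heading $z$ satisfy
$$\dot x=\cos z,\qquad \dot y=\sin z,\qquad |\dot z|\le 1 .$$
Shortest paths between two configurations are known, so a route through an ordered list of points is specified by one heading per point.

Sadeghi and Smith [2] insert a point into such a route by solving a three-point problem. The two neighbors keep their headings, and the new heading minimizes the added length. Their formulation assumes distances of at least four, and their experiments also cover closer points. At close range, however, the fixed headings become an obstacle. Even an exact three-point solution may contain an almost complete turn that small changes to other headings would remove. This paper determines how many such changes are needed over a long run of insertions.

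*Related work:* Chen and Shima [3] characterize shortest three-point paths. For a fixed sequence with consecutive distances at least four, Goaoc, Kim and Lazard [4] reduce the problem to a family of convex programs. For distances at least two, Rathinam and Khargonekar [5] obtain any approximation factor above $1+\pi/3$. Without separation, Lee *et al.* [6] give a $5.03$-approximation, whose analysis Kim and Cheong [7] improve to $4.21$. Rerunning one of these algorithms after an insertion may change every heading.

The closest earlier result is also in [6]: no finite factor is possible if the vehicle must respond to each new point immediately. To our knowledge, the case in which a limited number of earlier headings may be revised has not been studied.

Counting revisions is standard for online Steiner trees and metric tours [8], [9], and comparison with a weaker benchmark is standard in online analysis [10]. Our use of volume as a measure of progress comes from cutting-plane methods; compare nested convex body chasing [11], where movement is measured by a norm.

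*Contributions:* For closely spaced points that admit a loop-free path of radius $1+\eta$, we give an algorithm that makes $O(n\log(1/\eta))$ revisions in total. Its path is always within a factor $\pi/3$ of the shortest. We prove a lower bound that matches this, or the trivial bound $n^2$ when that is smaller. Amortization is necessary, since for small $\eta$ and large $n$ one insertion can force $\Omega(\eta^{-1/2})$ revisions. We also extend the algorithm to arbitrary points, with logarithmic losses and the larger radius as benchmark. Throughout, the visiting order is prescribed and the two end headings are free. We count revisions rather than running time, and our constants are large.

Sections II and III describe loop-free paths and state the problem. Section IV analyzes a single insertion, and Section V gives the algorithm. Section VI treats arbitrary points, and Section VII proves the lower bounds.

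## II. Preliminaries

For $\rho\ge1$, a *$\rho$-path* is a unit-speed planar curve whose heading is $(1/\rho)$-Lipschitz. The part of a path between consecutive points is a *leg*, and the distance between those points is its *gap*. All gaps are positive. For a gap $d\le1$, put $\delta=\arcsin(d/2)$ and
$$
M_\delta(t)=\arcsin\frac{\sin^2\delta-\sin^2t}{2\sin\delta\cos t}\quad(|t|\le\delta),\qquad M_\delta(t)=\delta-|t|\quad(|t|>\delta).
$$

**Lemma II.1** (Direct legs). *A leg of a $1$-path with gap $d\le 1$ has length at most $2\delta$ or at least $2\pi-2\delta$. A leg of the first kind whose end headings make signed angles $\alpha,\beta$ with its chord exists if and only if $(\alpha,\beta)$ lies in the lens*
$$
K_\delta=\{(\alpha,\beta):|s|\le M_\delta(t)\},\qquad s=\tfrac{\alpha+\beta}2,\quad t=\tfrac{\alpha-\beta}2 .
$$

This is essentially known; compare [7], [12]. We call a leg of the first kind *direct* and one of the second kind a *loop*. A direct leg has length at most $\pi d/3$, and a loop has length at least $5\pi/3$. A path is direct if all its legs are. By scaling, direct legs of $\rho$-paths are described by $K_{\delta'}$, where $\sin\delta'=(\sin\delta)/\rho$.

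**Lemma II.2** (Shape of the lens).

1. *$M_\delta$ is even, concave and $1$-Lipschitz. It satisfies $M_\delta'(\pm\delta)=\mp1$, and $1/(2\delta)\le -M_\delta''\le2/\delta$ on $(-\delta,\delta)$.*
2. *$K_\delta$ is a compact convex subset of $[-\delta,\delta]^2$. If it contains the lower left and upper right corners of an axis-parallel rectangle, it contains the rectangle.*
3. *Let $0<\eta\le1/2$. If $(\alpha,\beta)$ belongs to a direct leg of a $(1+\eta)$-path, then changing each angle by at most $\eta\delta/5$ gives a point of $K_\delta$.*

Both lemmas are proved in the Appendix. Below, $C$ and all implied constants are absolute.

## III. Problem Formulation

### A. Insertion with Revisions

An *instance* starts with a sequence of at least two points. Further points arrive one at a time, each with its position in the sequence, and there are at most $n$ points in the end. At the start and after each insertion, an algorithm assigns a heading to every point without knowing the future. Consecutive configurations are joined by shortest Dubins paths. A change to the heading of an old point is a *revision*.

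A sequence has *margin* $\eta$ if its gaps are at most one and some direct $(1+\eta)$-path visits it. An instance has margin $\eta$ if its sequence does at all times. For example, this holds when points are sampled in any order from a $(1+\eta)$-path, provided that neighbors along the curve are always at most one unit of length apart.

**Problem III.1** (Loop-free insertion). Given an instance with margin $\eta\in(0,1/2]$, keep the path direct at all times with as few revisions as possible.

A direct path is at most $\pi/3$ times as long as the polygon through the points. It is therefore within $5\%$ of the shortest path.

### B. Properties of Direct Paths

Let $\mathbf x_1,\dots,\mathbf x_N$ have margin $\eta$, and let $\delta_j$ be the least value of $\delta$ among the legs at $\mathbf x_j$. The heading $z_j$ of a direct path lies in an arc of length $2\delta_j\le\pi/3$, so we regard it as a real number. Each leg then requires $(z_j,z_{j+1})$ to lie in a translate of some $K_\delta$, which we call its lens.

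Let $\mathcal S\subset\mathbb R^N$ be the convex set of heading vectors of direct $1$-paths. Let $I_j=[l_j,u_j]$ be its projection to coordinate $j$, and put
$$w_j=u_j-l_j,\qquad V=\operatorname{vol}(\mathcal S)\Big/\prod_j\delta_j .$$
By Lemma II.2(3), $\mathcal S$ contains a box with half-sides $\eta\delta_j/5$. Hence
$$
2\eta/5\le w_j/\delta_j\le2,\qquad (2\eta/5)^N\le V\le2^N. \tag{1}
$$

**Lemma III.2** (Alternating extremes). *The lens of the leg from $\mathbf x_j$ to $\mathbf x_{j+1}$ contains $(l_j,u_{j+1})$ and $(u_j,l_{j+1})$.*

*Proof.* It contains points $(l_j,b)$ and $(a,u_{j+1})$ with $l_j\le a$ and $b\le u_{j+1}$. Lemma II.2(2) gives the first claim, and the second is symmetric. ∎

Now insert $\mathbf x_m$ between consecutive points $\mathbf x_p$ and $\mathbf x_q$. Primes denote quantities after the insertion.

**Lemma III.3** (Three-point rectangle). *We have $I_j'\subset I_j$ for every old point. Moreover, the lens of the old leg from $\mathbf x_p$ to $\mathbf x_q$ contains all of $I'_p\times I'_q$.*

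*Proof.* Two direct legs have total length at most $2\pi/3$. By Lemma II.1 they form a direct leg from $\mathbf x_p$ to $\mathbf x_q$, which proves the first claim. By Lemma III.2, both $(l'_p,u'_m,l'_q)$ and $(u'_p,l'_m,u'_q)$ make the two new legs direct. So the old lens contains $(l'_p,l'_q)$ and $(u'_p,u'_q)$, and Lemma II.2(2) applies. ∎

On the headings that survive an insertion, the old leg thus imposes no constraint. Any dependence between the two sides is new, and we show next that creating it uses up volume.

## IV. Geometry of an Insertion

### A. Free and Directed Legs

A *frame* for a set of legs gives each point a nondegenerate interval $[l_j,u_j]$, of width $w_j$, such that the conclusion of Lemma III.2 holds for those legs. The intervals $I_j$ form the *standard frame*. The *level* of a heading is
$$
\lambda_j=\frac{z_j-l_j}{w_j}\quad(j\text{ even}),\qquad \lambda_j=\frac{u_j-z_j}{w_j}\quad(j\text{ odd}).
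$$
In these coordinates, the part of a lens in $[0,1]^2$ is a convex set $R$ containing the diagonal. The leg is *directed* if $R$ contains exactly one of $(0,1)$ and $(1,0)$. Otherwise it is *free*. Fix $\varepsilon=10^{-4}$.

**Lemma IV.1** (Free legs). *In any frame, a free leg has $[\frac12-5\varepsilon,\frac12+5\varepsilon]^2\subset R$.*

The proof is in the Appendix.

Name the ends of a directed leg *tail* and *head* so that tail level $0$ and head level $1$ are allowed. By convexity, the constraint on the tail level $x$ and head level $y$ is
$$
y\ge g(x),\qquad\text{equivalently}\qquad x\le h(y).
$$
Here $g$ is convex, $h$ is concave, both are nondecreasing, and $0\le g(x)\le x$ and $y\le h(y)\le1$. The *drop* of the leg is $\max_R(x-y)$. Replacing all levels $\lambda$ by $1-\lambda$ reverses directions and preserves drops. We call this operation *reflection*.

### B. Loss of Volume

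The *reach* of an insertion is the largest $r\ge1$ with the following property in the new standard frame: the two new legs and the next $r$ legs on each side are all directed the same way, with total drop at most $1/8$. If there is no such $r$, in particular if the point is added at an end, the reach is $0$.

**Lemma IV.2** (Sections). *Let $P$ consist of one index or two consecutive indices. Every section of $\mathcal S$ obtained by fixing the coordinates in $P$ has volume at most $C\eta^{-4}\operatorname{vol}(\mathcal S)/\prod_{j\in P}\delta_j$.*

*Proof.* Let $c$ be the center of the box in $\mathcal S$. Put $\nu=\eta/10$ and $\tau_j=\frac\nu4(1-\nu)^{\operatorname{dist}(j,P)}$. Take $z$ in the section, and take $e$ with $|e_j|\le\eta\delta_j/5$ on $P$ and $e_j=0$ elsewhere. Define
$$\tilde z_j=z_j+\tau_j(c_j+e_j-z_j).$$
On a leg with both ends in $P$, this is a convex combination of $z$ and $c+e$. On any other leg, with $i$ the end nearer to $P$,
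$$
(\tilde z_i,\tilde z_j)=(1-\tau_i)(z_i,z_j)+\tau_i\big(c_i+e_i,\ c_j+\nu(z_j-c_j)\big).
$$
The last pair lies in the projection of the box, because $|z_j-c_j|\le2\delta_j$. Hence $\tilde z\in\mathcal S$.

Also $\prod_{j\notin P}(1-\tau_j)\ge1-\sum_{j\notin P}\tau_j\ge\frac12$. If the section has volume $F$, the points $\tilde z$ therefore fill volume at least $\frac F2\prod_{j\in P}(\nu\eta\delta_j/10)$. ∎

**Proposition IV.3** (Reach costs volume). *An insertion of reach $r$ satisfies $V'\le C\eta^{-4}(3/4)^rV$.*

*Proof.* Suppose first that the new point has two neighbors. Let $A$, $B$ and $T$ be the projections of $\mathcal S'$ to the points before it, the points after it, and all old points, respectively. Lemma III.3 gives $T\subset A\times B\subset\mathcal S$. Integrating Lemma IV.2 over $I'_p\times I'_q$ yields
$$
\operatorname{vol}(A\times B)\le C\eta^{-4}\,\frac{\delta'_p\delta'_q}{\delta_p\delta_q}\operatorname{vol}(\mathcal S).
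$$
Since $\operatorname{vol}(\mathcal S')\le2\delta'_m\operatorname{vol}(T)$, it suffices to prove, for $r\ge1$, that
$$
\operatorname{vol}(T)\le2(3/4)^r\operatorname{vol}(A\times B). \tag{2}
$$

By reflection, assume that the legs in the definition of reach point forward. The set $A$ consists of all headings in the intervals $I'_j$, up to $\mathbf x_p$, whose legs are direct. Indeed, every heading in $I'_p$ can be continued to the end of the sequence.

Fix all but the last $r$ coordinates of a point of $A$. Write $y_0$ for the last fixed level and $y_1,\dots,y_r=\lambda_p$ for the remaining levels. Let $g_a$ be the function $g$ of the leg from $y_{a-1}$ to $y_a$. The substitution $\sigma_a=y_a-g_a(y_{a-1})$ is triangular and preserves volume.

Since $g_a(y)\le y$, the section of $A$ contains the simplex $\{\sigma\ge0,\ \sum\sigma_a\le1-y_0\}$. The bound on the drops gives $y_r\ge y_0+\sum\sigma_a-\frac18$. So the part of the section with $\lambda_p\le\frac58$ lies in the simplex $\{\sigma\ge0,\ \sum\sigma_a\le\frac34-y_0\}$.

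It follows that $\lambda_p\le\frac58$ on at most a fraction $(3/4)^r$ of $A$. Symmetrically, $\lambda_q\ge\frac38$ on at most that fraction of $B$. Every point of $T$ has $\lambda_q\ge\lambda_p-\frac18$, so it meets one of these two conditions. This proves (2).

If the point is added at an end, then $r=0$, and the first paragraph applies with $P=\{p\}$. ∎

## V. Insertion Algorithm

The algorithm keeps all levels near $\frac12$. It also keeps each pair of headings either exactly on the boundary of its lens or well inside. This second condition ensures that every correction moves a level by a definite amount.

Put $\gamma=\varepsilon/8$. A *state* consists of a set of *active* legs, a frame for them, and headings. We use the following terms.

- A leg is *taut* if its pair of headings lies on the boundary of its lens.
- A leg is *slack* if the pair stays in the lens whenever each heading $z_j$ changes by at most $\gamma w_j$.
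- A state is *regular* if every active leg is taut or slack and all levels are within $4\varepsilon$ of $\frac12$.
- A regular state is *settled* if all levels are within $3\varepsilon$ of $\frac12$.

We measure a state by $\Psi=\sum_j|\lambda_j-\frac12|$. All these notions are invariant under reflection of a connected stretch of active legs. The change of parity caused by an insertion is therefore harmless.

Consider a leg whose levels are within $4\varepsilon$ of $\frac12$. If it is free, it is slack by Lemma IV.1. If it is directed, with tail level $x$ and head level $y$, it is slack whenever
$$
y\ge g(x)+\varepsilon/2\qquad\text{or}\qquad x\le h(y)-\varepsilon/2. \tag{3}
$$
To see this, note that $g$ has slope at most $3$ on $[0,\frac23]$. The first condition thus gives $g(x+\gamma)\le y-\gamma$, and the second is its reflection. In particular, raising the head of a direct leg by at least $\varepsilon/2$, within this range of levels, makes the leg slack.

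### A. Settling and Joining

**Lemma V.1** (Settling). *A regular state can be settled, in the same frame, by heading changes each of which lowers $\Psi$ by at least $\gamma/2$.*

*Proof.* By reflection, suppose that some point $v$ has level below $\frac12-3\varepsilon$. On each side of $v$, follow active legs directed away from $v$ for as long as the next point has level below $\frac12-2\varepsilon$. This gives two chains of points, which exclude $v$ and may be empty.

Process each chain from its far end toward $v$. If the onward leg of the current point is active and directed away from $v$, define the *ceiling* of the point to be $h$ of the current level of that leg's head. Otherwise the ceiling is $1$. If the ceiling is at most $\frac12$, set the level equal to it. If not, set the level to $\frac12-\varepsilon$. Finally, give $v$ level $\frac12-\frac52\varepsilon$.

*The new state is regular.* Since $h(y)\ge y$, all new chain levels lie in $[\frac12-2\varepsilon,\frac12]$. A directed leg whose tail is a chain point is now taut, or slack by (3). One whose tail is $v$ is slack by (3). Any other affected directed leg has an unchanged tail. Its head is either $v$ or the far end of a chain with ceiling $1$. That head rose by at least $\varepsilon/2$, so the leg is slack.

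*Each change makes progress.* This is clear for $v$, and for chain points whose new level is at least $\frac12-\varepsilon$. Take any other chain point. Since $h(y)\ge y$, it and all chain points beyond it were set to their ceilings. Its new level is therefore $H(y)\le\frac12$. Here $H$ is a composition of functions $h$, and $y\ge\frac12-2\varepsilon$ is the level of the first point beyond the chain.

The leg leaving the chain had its tail level strictly below its head level. It was thus interior to $R$, so it was not taut and must have been slack. Hence the old level of our point was at most $H(y-\gamma)$. The function $H$ is concave and nondecreasing with $H(1)=1$, so
$$
H(y)-H(y-\gamma)\ge\gamma\,\frac{1-H(y)}{1-y}\ge\frac\gamma2 .
$$
Repeat the operation while the state is not settled. It terminates because $\Psi\ge0$. ∎

**Lemma V.2** (Joining). *Consider a settled state in the standard frame and an inactive leg $e$. One can activate $e$ and obtain a regular state by resetting $a$ headings, where either $a=0$, or $e$ is the middle one of $2a-1$ consecutive legs that are directed the same way and have total drop at most $1/8$.*

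*Proof.* If $e$ is free, no change is needed. Otherwise define a *forward push*, starting with $e$ as the current leg. Let $y$ be $g$ of the current level of its tail.

1. If $y<\frac12-4\varepsilon$, stop.
2. Otherwise, if the next leg is active and directed the same way, give the head level $y$ and repeat with that leg.
3. Otherwise, give the head level $\frac12+4\varepsilon$ and stop.

The successive values $y$ are nonincreasing and at most $\frac12+3\varepsilon$. The current leg becomes taut in case 2. It is slack in cases 1 and 3, by (3). In case 3 the next leg, if active, is free or points into a point whose level rose by at least $\varepsilon$. It is therefore slack too, and the result is regular.

The function $x-g(x)$ is concave and nonnegative on $[0,1]$. So the drop of a leg is at most $3(x-g(x))$ for every $x\in[\frac13,\frac23]$. Over the legs whose heads were reset, the values $x-g(x)$ telescope to at most $7\varepsilon$. Those legs thus have total drop at most $21\varepsilon$.

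Reflection gives a *backward push* with the same properties on the other side of $e$. Perform whichever push resets fewer headings. Since $42\varepsilon<1/8$, the claim follows. ∎

### B. The Algorithm and Its Cost

Initially, give every point level $\frac12$ in the standard frame. Activate the legs one at a time by Lemma V.2, settling after each. An insertion is then handled as follows.

1. Set aside the neighbors of the new point, and deactivate the legs at them.
2. At all other old points, move the interval endpoints linearly from those of $I_j$ to those of $I'_j$. Pause and settle whenever a level reaches distance $4\varepsilon$ from $\frac12$, and settle again at the end.
3. Give the new point and its neighbors level $\frac12$ in the new standard frame.
4. Activate the at most four inactive legs by Lemma V.2, settling after each.

**Theorem V.3** (Upper bound). *On every instance with margin $\eta\in(0,1/2]$, this deterministic algorithm keeps the path direct and makes $O(n\log(1/\eta))$ revisions. It uses neither $n$ nor $\eta$.*

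*Proof.* By convexity of the lenses, the moving intervals in step 2 always form a frame. They shrink, by Lemma III.3, so taut legs stay taut and slack legs stay slack. For a fixed heading inside a shrinking interval,
$$|\dot\lambda_j|\le-\dot w_j/w_j .$$
Between two pauses, some width thus shrinks by a factor of at least $e^{\varepsilon}$, so step 2 terminates. After step 4 every leg is taut or slack, and the path is direct.

The motion in step 2 raises $\Psi$ by at most $\sum\log(w_j/w'_j)$, summed over the points treated in that step. At these points $\delta_j$ is unchanged. Put $W=\sum_j\log(w_j/\delta_j)$, summed over all points. By (1), the rise is at most $W-W'+O(\log(1/\eta))$. Over all insertions this telescopes to $O(n\log(1/\eta))$.

Next, take logarithms in Proposition IV.3 and sum over all insertions. By (1), the reaches satisfy
$$\sum r=O(n\log(1/\eta)).$$
Each leg activated in step 4 is a new leg or is adjacent to one. Lemma V.2 therefore resets at most $r+3$ headings for it. Apart from settling, steps 3 and 4 thus make $O(n\log(1/\eta))$ changes in total, and each raises $\Psi$ by at most $4\varepsilon$.

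Initially $\Psi\le3\varepsilon n$, and we have bounded its total rise by $O(n\log(1/\eta))$. By Lemma V.1, settling also makes only $O(n\log(1/\eta))$ changes. ∎

## VI. Inserting Arbitrary Points

We now drop the assumptions on gaps and margin. Let $L_\rho$ be the infimum of the lengths of $\rho$-paths through the current sequence. We use [7, Theorem 1]: any two configurations at distance $d$ are joined by a $1$-path of length at most $d+7\pi/3$.

**Theorem VI.1** (Arbitrary points). *Given $\eta\in(0,1/2]$, a deterministic algorithm maintains, on every instance, a $1$-path of length $O(\log n)\,L_{1+\eta}$ with $O(n\log n\log(1/\eta))$ revisions.*

*Proof.* We may start from two points, since the initial sequence can be built by appending. Maintain nested groups of consecutive points, as in a weight-balanced B-tree [13].

Groups of height $0$ are single points. A new point joins the groups of positive height that contain one chosen neighbor. Then, for $i=1,2,\dots$, a group of height $i$ with more than $4^i$ points is replaced by two new groups, cut between its children as evenly as possible. When the top group is replaced, a new top group is created.

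A group of height $i\ge1$ has more than $4^{i-1}$ points. So there are $O(\log n)$ heights, and each group has at most $16$ children. Only $O(n/4^i)$ groups of height $i$ are ever created, and the final sizes of all groups sum to $O(n\log n)$.

Call a group *live* if it has had margin $\eta$ ever since its creation, and *dead* otherwise. Single points are live and keep an arbitrary fixed heading. Run a separate copy of the algorithm of Section V in every other live group. Each point takes its heading from the highest live group containing it.

The copies make $O(n\log n\log(1/\eta))$ revisions in total. A point switches copies only when a group containing it is created, dies or is replaced. These switches add $O(n\log n)$ revisions.

Every $(1+\eta)$-path through a dead group has length greater than one, since a subsequence of that group failed to have margin $\eta$. Groups of equal height are disjoint, so at most $L_{1+\eta}$ of them are dead. Every maximal live group other than the top has a dead parent. Hence $O(\log n)L_{1+\eta}$ legs join different maximal live groups. Each exceeds its gap by at most $7\pi/3$, and all other legs are direct. The sum of the gaps is at most $L_{1+\eta}$, so the length bound follows. ∎

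## VII. Lower Bounds

**Theorem VII.1** (Revisions or loops). *Let $k\ge1$ and $n\ge3k+3$. There is a random instance with at most $n$ points and margin $10^{-8k}$ on which every algorithm that never has more than $n/(24(k+1))$ loops makes at least $nk/48$ revisions in expectation. The points can be made to lie on an arbitrarily short $1$-path.*

*Proof.* Put $\eta=10^{-8k}$ and $\rho=1+\eta$. Fix a small $\delta$, and let $\sin\delta'=(\sin\delta)/\rho$. Put
$$\ell_i=100^{-i}\delta\sqrt\eta,\qquad \mu=M_{\delta'}(\ell_0).$$
We have $M_\delta(0)=\arcsin(\frac12\sin\delta)$ and $\delta'\ge0.9\delta$. Lemma II.2(1) therefore gives
$$M_\delta(0)-\mu\le0.6\,\eta\delta+\ell_0^2/\delta'\le2\eta\delta .$$

*The zigzag.* Take $\mathbf y_0,\dots,\mathbf y_k$ with gaps $2\sin\delta$, turning by $2\mu$ alternately to the right and to the left. Parametrize their headings by *offsets* $e_j$, so that the leg ending at $\mathbf y_j$ has
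$$(\alpha,\beta)=(-1)^j(\mu+e_{j-1},\ \mu-e_j).$$
By Lemma II.1, any constant offset of absolute value at most $\ell_0$ gives a direct $\rho$-path. Every direct $1$-path satisfies
$$e_j\ge e_{j-1}-2(M_\delta(0)-\mu)\ge e_{j-1}-4\eta\delta. \tag{4}$$

*The insertions.* Let $E_0=0$ and $E_i=E_{i-1}\pm3\ell_i$, with independent fair signs. Place $\mathbf a_i$ at distance $\ell_i$ behind $\mathbf y_0$, and $\mathbf b_i$ at distance $\ell_i$ ahead of $\mathbf y_k$, along the headings with offset $E_i$. Initially only $\mathbf a_0$, the zigzag and $\mathbf b_0$ are present. Round $i$, for $1\le i\le k$, inserts $\mathbf a_i$ and $\mathbf b_i$ to give
$$\mathbf a_0,\dots,\mathbf a_i,\ \mathbf y_0,\dots,\mathbf y_k,\ \mathbf b_i,\dots,\mathbf b_0 .$$

*The margin.* Give the zigzag the constant offset $E_k$, which satisfies $|E_k|\le\ell_0$. At each $\mathbf a_i$, head toward $\mathbf y_0$. The leg from $\mathbf a_k$ to $\mathbf y_0$ is then straight.

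The leg from $\mathbf a_{i-1}$ to $\mathbf a_i$ has gap $d\ge99\ell_i$. The triangle $\mathbf a_{i-1}\mathbf a_i\mathbf y_0$ has angle $3\ell_i$ at $\mathbf y_0$ and angle at most $\ell_i$ at $\mathbf a_{i-1}$, so $|\alpha|,|\beta|\le4\ell_i$. Because $M$ is $1$-Lipschitz, the lens for radius $\rho$ contains all pairs with $|\alpha|,|\beta|\le d/(4\rho)$. This leg can therefore be direct for any $\rho\le3/2$. The points $\mathbf b_i$ are treated symmetrically.

The resulting end configurations do not depend on the signs. We can thus chain $G=\lfloor n/(3k+3)\rfloor\ge n/(6(k+1))$ independent copies by rigid motions, identifying each $\mathbf b_0$ with the next $\mathbf a_0$. The length of the whole $\rho$-path tends to zero with $\delta$. Once it is below one, every intermediate sequence has margin $\eta$. We play each round in all copies before starting the next.

*The cost.* If a copy has no loop after round $i$, then $|e_0-E_i|$ and $|e_k-E_i|$ are at most $\arcsin(\ell_i/2)\le\ell_i$. Since $4k\eta\delta\le\ell_k$, inequality (4) gives
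$$|e_j-E_i|\le2\ell_i\qquad(0\le j\le k).$$
The two possible values of $E_i$ give disjoint intervals. So, conditionally on the past, with probability at least $1/2$ the chosen interval excludes at least half of the previous $k+1$ offsets.

At most $G/4$ copies contain a loop at the end of the round. The round therefore costs at least $G(k+1)/8$ revisions in expectation, and the $k$ rounds cost at least $nk/48$. ∎

**Corollary VII.2** (Optimal number of revisions). *For $0<\eta\le1/2$ and $n\ge6$, the optimal worst-case number of revisions in Problem III.1 is*
$$\Theta\big(n\min\{n,\log(1/\eta)\}\big),$$
*for deterministic algorithms and, in expectation, for randomized ones.*

*Proof.* The upper bound follows from Theorem V.3 and the trivial bound $n^2$. For $\eta\le10^{-8}$, apply Theorem VII.1 with
$$k=\min\{\lfloor n/3\rfloor-1,\ \lfloor\tfrac18\log_{10}(1/\eta)\rfloor\}.$$
For larger $\eta$, replace the zigzag by a single point and play one round. That instance has margin $1/2$, and each of $\lfloor n/5\rfloor$ copies forces a revision with probability at least $1/2$. ∎

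Two choices of $k$ deserve mention. Taking $k=1$ shows that every method without revisions, including exact three-point insertion at the prescribed positions, can reach length $\Omega(n)$ when the optimum is below one. Taking $k=\lfloor n/3\rfloor-1$ shows that guaranteeing any finite factor of $L_1$ requires $\Omega(n^2)$ revisions, because on a short enough instance a single loop violates the guarantee. The larger radius in Theorem VI.1 is therefore necessary.

*Remark VII.3* (A single insertion). Let $\eta\le10^{-8}$ and $n\ge6$. Play only round $1$, on one zigzag with $k=\min\{n-5,\lfloor1/(400\sqrt\eta)\rfloor\}$. Then $4k\eta\delta\le\ell_1$, so the same argument applies. With probability at least $1/2$, one of the two insertions forces $(k+1)/4$ revisions in any direct path. Hence Theorem V.3 has no analogue for each insertion separately.

## VIII. Conclusion and Future Work

For closely spaced points with margin $\eta$, the amortized cost of avoiding loops is $\Theta(\min\{n,\log(1/\eta)\})$ revisions per point. The upper bound rests on a property of three consecutive points: an insertion makes the constraint of the leg it replaces redundant on the surviving headings.

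We do not know whether the approximation factor in Theorem VI.1 can be made constant with polylogarithmically many revisions. The corresponding problem for Dubins tours, in which the algorithm also chooses where to insert, remains open.

## Appendix: Proof of Results

*Proof of Lemma II.1.* Suppose that the length is $\ell\le2\pi$. Projecting on the tangent at the middle of the leg gives
$$d\ge\int_0^\ell\cos(\sigma-\ell/2)\,d\sigma=2\sin(\ell/2),$$
which is the first claim.

The tangents of a direct leg differ by at most $\pi/3$, so the leg is a graph over its chord $[0,d]$. The sine of its heading is a $1$-Lipschitz function $f$ on $[0,d]$ with
$$f(0)=\sin\alpha,\qquad f(d)=\sin\beta,\qquad J(f):=\int_0^d\frac{f}{\sqrt{1-f^2}}=0 .$$
Conversely, any such $f$ with $|f|\le3/4$ defines a leg of length below $2$, which is therefore direct.

The largest and smallest $1$-Lipschitz functions with these end values are tents $f_\pm$, with apex values $P_\pm=(\sin\alpha+\sin\beta\pm d)/2$. When $|P_\pm|\le1$,
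$$J(f_\pm)=\pm\Big(\cos\alpha+\cos\beta-2\sqrt{1-P_\pm^2}\Big).$$
If a direct leg exists, then $f$ has a zero. So $|\sin\alpha|+|\sin\beta|\le d$ and $|P_\pm|\le1$. Monotonicity of $J$ gives $J(f_-)\le0\le J(f_+)$. After squaring, these inequalities read
$$4d\cos t\,|\sin s|\le d^2-4\sin^2t,$$
which says that $(\alpha,\beta)\in K_\delta$.

Conversely, a point of $K_\delta$ has $|\sin\alpha+\sin\beta|\le d/2$ and $|\sin\alpha-\sin\beta|\le d$. So the tents exist, take values in $[-\frac34,\frac34]$, and satisfy $J(f_-)\le0\le J(f_+)$. Some convex combination of them has $J=0$. ∎

*Proof of Lemma II.2.* (1) Put $S=\sin\delta$, so that $0.95\delta\le S\le\min\{\delta,\frac12\}$. On $[-\delta,\delta]$, the function $Q=\sin M_\delta$ satisfies
$$
Q'=-\frac{\sin t}{2S}\Big(1+\frac{\cos^2\delta}{\cos^2t}\Big),\qquad
Q''=-\frac1{2S}\Big(\cos t+\frac{\cos^2\delta\,(1+\sin^2t)}{\cos^3t}\Big).
$$
Thus $0\le Q\le S/2$, $|Q'|\le1$, $Q'(\pm\delta)=\mp1$ and $0.8/S\le-Q''\le1.25/S$. Now
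$$M_\delta''=Q''(1-Q^2)^{-1/2}+QQ'^2(1-Q^2)^{-3/2},$$
and the last term lies in $[0,0.14/S]$. This gives the bounds on $M_\delta''$, and the other assertions follow.

(2) The lens is convex because $M_\delta$ is concave. On it, $\max\{|\alpha|,|\beta|\}=|s|+|t|\le\delta$. It is defined by $s-M_\delta(t)\le0\le s+M_\delta(t)$. Both expressions are nondecreasing in $\alpha$ and in $\beta$, which gives the rectangle property.

(3) Write $Q=(S-\sin^2t/S)/(2\cos t)$. Replacing $S$ by $S/(1+\eta)$ lowers this by at least $S\eta/(2+2\eta)\ge\eta\delta/5$. Hence the given pair has $|s|\le M_\delta(t)-\eta\delta/5$. The perturbation has $|\Delta s|+|\Delta t|\le\eta\delta/5$, and $M_\delta$ is $1$-Lipschitz. ∎

*Proof of Lemma IV.1.* If both off-diagonal corners lie in $R$, then $R=[0,1]^2$. Suppose that neither does.

Use coordinates $(x,y)=(\alpha,-\beta)$ and write $M=M_\delta$. The lens is $\{y\le\varphi(x),\ x\le\varphi(y)\}$, where the concave increasing function $\varphi$ on $[-\delta,\delta]$ is given by
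$$\varphi(t-M(t))=t+M(t).$$
The frame is a rectangle $[a,a']\times[b,b']$ with $(a,b)$ and $(a',b')$ in the lens. Since $(a',b)$ is outside, $a'>\varphi(b)\ge b$.

Let $a,a'$ correspond to the parameters $t,t+\Delta$. Put
$$X=a'-a,\qquad Y=\varphi(a')-\varphi(a),\qquad Z=\varphi(a)-b\ge0 .$$
Let $U$ be the height of the graph of $\varphi$ above its chord over $[a,a']$, measured at the midpoint. Then
$$
E:=\varphi\Big(\frac{a+a'}2\Big)-\frac{b+b'}2\ge U+\frac Z2,\qquad b'-b\le Y+Z .
$$
We claim that $b'-b\le432E$.

Case (i): $\Delta\le M(t)/2$. Then $X,Y\le2\Delta\le M(t)$, and
$$Z>\varphi(a)-a'=2M(t)-X\ge Y.$$
Hence $b'-b\le2Z\le4E$.

Case (ii): $\Delta>M(t)/2$. Lemma II.2(1) gives $M(t)\ge(\delta^2-t^2)/(4\delta)\ge(\delta-|t|)/4$. So $[t,t+\Delta]$ lies within $9\Delta$ of one of $\pm\delta$. The mean slope $\theta$ of $M$ on this interval therefore satisfies $1-|\theta|\le18\Delta/\delta$, and
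$$XY=\Delta^2(1-\theta^2)\le36\Delta^3/\delta .$$
The area between the graph of $\varphi$ and its chord is twice the corresponding area for $M$, hence at least $\Delta^3/(12\delta)$. By concavity it is at most $XU$. Thus $Y\le432U$, which proves the claim.

Rescale the rectangle to $[0,1]^2$. The claim shows that the lens contains $(\frac12,\frac12+\frac1{432})$, and by symmetry it contains $(\frac12+\frac1{432},\frac12)$. The convex hull of these two points and the diagonal contains the central square of half-side $\frac1{1296}>5\varepsilon$. ∎
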